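# A LEVENBERG–MARQUARDT TRANSFER PRINCIPLE FROM NONSINGULAR EQUATIONS TO SMOOTH PROBLEMS WITH A LOCAL ERROR BOUND

Claude

*Autonomous unpublished manuscript*

ABSTRACT. Take any deterministic, locally convergent method for nonsingular systems of equations that works with values and derivatives of the whole map. We construct a Levenberg–Marquardt version of it for equations, constrained equations, inequalities and variational inequalities. If the map is sufficiently smooth and a local error bound holds, this version converges locally to a solution. Up to a shift and a scaling, its iterates are exactly those of the original method on a nonsingular system built during the run. The convergence rate therefore carries over, at the price of one extra function value and one extra Jacobian in total. For Newton-type iterations without memory that satisfy a uniform order estimate, a second construction keeps the order with no extra evaluations, memory or smoothness.

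## 1. INTRODUCTION

This paper deals with the nonlinear system $F(x)=0$, where $F:\mathbb R^n\to\mathbb R^m$ is smooth, and with its constrained relatives. We write all of them as

$$\rho(x):=\varphi(x,F(x))=0, \tag{1.1}$$

where the known function $\varphi:\mathbb R^n\times\mathbb R^m\to[0,+\infty]$ is lower semicontinuous and satisfies

$$\varphi(x,v)\le\varphi(x,w)+\|v-w\|\qquad\text{for all }x,v,w. \tag{1.2}$$

The main examples are:

- $\varphi(x,v)=\|v\|$, for equations;
- $\varphi(x,v)=\operatorname{dist}(v,Y)$ if $x\in\Omega$ and $+\infty$ otherwise, with $\Omega$ and $Y$ closed, for constrained equations, inequalities and conic systems;
- $\varphi(x,v)=\|x-\Pi_\Omega(x-v)\|$, with $\Pi_\Omega$ the projection onto a closed convex set, for variational inequalities and complementarity problems.

We denote the Jacobian of $F$ by $J$, the solution set by $X^*$, and the Euclidean norm by $\|\cdot\|$. Cost means the number of evaluations of $F$ and its derivatives.

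Many fast methods exist for square systems whose Jacobian is nonsingular at the solution. Newton's method is quadratic, and a second step with the same Jacobian makes it cubic. Jarratt's method [13] has order four with one function value and two Jacobians. The King–Werner method [16] has order $1+\sqrt2$ at the cost of Newton's method. Broyden's method is superlinear with no Jacobians [3, 11].

When solutions may be degenerate or nonisolated, the usual substitute for nonsingularity is the *local error bound* at $x^*\in X^*$: for some $c>0$,

$$c\operatorname{dist}(x,X^*)\le\rho(x)\qquad\text{for all }x\text{ near }x^*. \tag{1.3}$$

Under (1.3), Yamashita and Fukushima [18] and Fan and Yuan [9] proved quadratic convergence of the Levenberg–Marquardt (LM) method. Related results cover convex constraints [14] and, with further hypotheses, nonsmooth and generalized equations [6, 10]. Fan [7] asked whether the cubic order of the two-step Newton method also survives. She showed that it does, by adding an approximate LM step that reuses the Jacobian. Versions with more steps followed [8, 19].

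Each of these papers analyses one method or one family of methods. The question behind them is whether *every* rate available under nonsingularity is available under (1.3) at the same cost. For unconstrained equations there is a natural approach. By a theorem of Behling and Iusem [1], $X^*$ is then locally a manifold on which $J$ has constant rank, so one can restrict the problem to a transversal subspace. Constraints destroy this structure. For example, $F(x)=(x_1+x_2,\;x_1x_3)$ on $\Omega=\mathbb R^3_+$ satisfies (1.3), but $X^*$ is a half-line and the rank of $J$ drops at its endpoint.

We give a positive answer for all problems (1.1) with sufficiently smooth $F$. Let $\mathcal M$ be a deterministic, locally convergent method for nonsingular systems, with or without memory. We evaluate $F$ where $\mathcal M$ asks, interpolate the results, and follow a near-solution of the interpolated problem by Fan's approximate LM steps. The data returned to $\mathcal M$ belong to a fictitious nonsingular map $G$, the *shadow system*, whose zero is steered along with the LM points.

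Steering must not contradict earlier answers. By the error bound, the zero has to move only as far as the data leave $F$ uncertain. Since $G$ has been sampled in the same way as $F$, it is uncertain by a comparable amount, and this provides the freedom to move its zero. The main work is to show that infinitely many such corrections add up to a single smooth map.

Theorem 3.6 states that the iterates are those of $\mathcal M$ on $G$, and that the zero of $G$ solves (1.1). It requires about $n/2$ more derivatives of $F$ than $\mathcal M$ needs. Theorem 4.3 removes this loss for Newton-type iterations without memory that satisfy a uniform order estimate. To our knowledge, the resulting versions of the Broyden, King–Werner and Jarratt rates are new for (1.1) under (1.3) alone.

Both theorems are local, and evaluation points may lie outside $\Omega$. They do not cover methods that are randomized, evaluate single components of the map, or require a symmetric Jacobian.

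Two further ingredients are borrowed. Altering a function without altering its observed data is the standard way to prove upper bounds on the order of iterations; see [2, 17] and, recently, [4, 5]. Here it is used to build algorithms. Least-norm interpolation and its error function come from optimal recovery [12, 15].

Section 2 defines the LM version of a method, and Section 3 proves the transfer theorem. Section 4 treats iterations without memory. Section 5 applies the results to classical methods.

## 2. THE LM VERSION OF A METHOD

**2.1. Methods for nonsingular systems.** Let $\mathbb B$ be the closed unit ball of $\mathbb R^n$, and fix an integer $q\ge1$. The norm $\|\cdot\|_{C^q}$ is the largest supremum norm of the derivatives of orders $0,\dots,q$. A *query* is an operation

$$\ell(G)=G^{(i)}(u)[v_1,\dots,v_i],\qquad u\in\mathbb B,\quad 0\le i\le q.$$

It applies the same linear functional to every component of $G$, so it makes sense for any number of components. A function value is one query, and a Jacobian consists of $n$ queries.

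A *method* $\mathcal M$ is a deterministic rule that chooses queries $\ell_1,\ell_2,\dots$ and produces iterates $u_0,u_1,\dots$, each depending only on the answers received before it. If the rule stops or becomes undefined, its last iterate is repeated. A finite list of queries is padded with zero queries.

**Definition 2.1.** A method is *locally convergent on $C^q$* if there is $\varepsilon_0\in(0,1/2]$ such that, for every $G\in C^q(\mathbb B,\mathbb R^n)$ with $\|G-\mathrm{id}\|_{C^q}\le\varepsilon_0$, its iterates converge to the unique zero of $G$ in $\mathbb B$.

Thus $\mathcal M$ only has to work on small perturbations of the identity.

**2.2. The approximate LM step.** Let $\tilde F$ be a continuous model of $F$, and put $\tilde\rho(x)=\varphi(x,\tilde F(x))$. Fix a matrix $B$ and a number $\mu>0$. At a point $\xi$ with $\tilde\rho(\xi)<\infty$, the *LM step* $d$ is any minimizer of

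$$\psi(d)=\varphi\big(\xi+d,\ \tilde F(\xi)+Bd\big)^2+\mu^2\|d\|^2. \tag{2.1}$$

A minimizer exists because $\psi$ is lower semicontinuous, coercive and finite at $0$. For equations, (2.1) amounts to $(B^TB+\mu^2I)d=-B^T\tilde F(\xi)$, which is the approximate LM step of [7] applied to the model. We call the step *successful* if $\tilde\rho(\xi+d)\le\tilde\rho(\xi)/2$.

**Lemma 2.2.** *Put $t=\tilde\rho(\xi)$ and $\eta=\|F(\xi)-\tilde F(\xi)\|$.*

(a) *We have $\mu\|d\|\le t$.*

(b) *Suppose that $\mu\le c/8$ and that $\bar\xi\in X^*$ satisfies $c\|\bar\xi-\xi\|\le\rho(\xi)$. Suppose also that $F(x)-Bx$ and $\tilde F(x)-Bx$ are $\mu$-Lipschitz on a set containing $\xi$, $\xi+d$ and $\bar\xi$. If $t\ge8\eta$, the step is successful.*

*Proof.* Part (a) follows from $\psi(d)\le\psi(0)$. For (b), let $\bar d=\bar\xi-\xi$. By (1.2),

$$\|\bar d\|\le\frac{t+\eta}{c},\qquad \varphi(\bar\xi,\tilde F(\xi)+B\bar d)\le\|\tilde F(\xi)+B\bar d-F(\bar\xi)\|\le\eta+\mu\|\bar d\|.$$

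Hence $\psi(\bar d)^{1/2}\le\eta+\sqrt2\,\mu\|\bar d\|$. Using (1.2) again,

$$\tilde\rho(\xi+d)\le\varphi(\xi+d,\tilde F(\xi)+Bd)+\mu\|d\|\le\sqrt{2\psi(d)}\le\sqrt2\,\eta+2\mu\|\bar d\|\le\frac t4+2\eta .$$

The right-hand side is at most $t/2$ when $t\ge8\eta$. $\square$

**2.3. The interpolation model and the algorithm.** Fix an integer $s>q+n/2$. Let $H$ be the Sobolev space $H^s(\mathbb R^n)$, with its norm scaled so that $\|h\|_{C^q}\le\|h\|_H$. For vector-valued maps, $\|h\|_H^2$ is the sum over the components, and the same inequality holds. Queries are continuous functionals on $H$.

Let $K(u)\in H$ represent evaluation at $u$, so that $h(u)=\langle h,K(u)\rangle$. Then

$$\|K(u)\|_H\le1,\qquad\|K(u)-K(v)\|_H\le\|u-v\|. \tag{2.2}$$

Apply the Gram–Schmidt process to the representers of $\ell_1,\ell_2,\dots$ to obtain $e_1,e_2,\dots$, with $e_j=0$ if $\ell_j$ depends linearly on earlier queries. Define

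$$K_j(u)=K(u)-\sum_{i\le j}e_i(u)e_i,\qquad P_j(u)=\|K_j(u)\|_H .$$

The function $P_j$ is $1$-Lipschitz, and $P_{j-1}(u)^2=P_j(u)^2+e_j(u)^2$. The queries $\ell_1,\dots,\ell_j$ vanish on $K_j(u)$ and on every $e_i$ with $i>j$. In both algorithms below, and in their analysis, a quotient with zero denominator is read as zero.

**Algorithm 2.3** (LM version of $\mathcal M$).

Step 1. Given $x_0$ with $\tau=\rho(x_0)\in(0,\infty)$, set $r=\tau^{1/2}$, $\delta=\tau^{1/3}$, $\mu=\tau^{1/6}$ and $B=J(x_0)$. Define the scaled problem and its first model by

$$\hat F(u)=\frac{F(x_0+ru)}r,\qquad\hat\varphi(u,v)=\frac{\varphi(x_0+ru,rv)}r,\qquad F_0(u)=\hat F(0)+Bu .$$

Set $j=0$ and $\xi=0$.

Step 2. Put $\rho_j(u)=\hat\varphi(u,F_j(u))$. As long as $\rho_j(\xi)>2^{-j}\delta P_j(\xi)$ and the LM step $d$ for $\hat\varphi$ and $F_j$ is successful, replace $\xi$ by $\xi+d$. Call the final point $\xi_j$.

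Step 3. If $j=0$, set $G_0(u)=u-\xi_0$. Otherwise set

$$G_j=G_{j-1}+b_je_j,\qquad b_j=-\frac{e_j(\xi_j)}{P_{j-1}(\xi_j)^2}\,G_{j-1}(\xi_j), \tag{2.3}$$

and give $\ell_j(G_j)$ to $\mathcal M$ as the answer to its $j$-th query.

Step 4. For each new iterate $u_k$ of $\mathcal M$ with $k\ge1$, output $x_k=x_0+ru_k$. Increase $j$ by one, obtain $\ell_j$ from $\mathcal M$, and evaluate $\ell_j(\hat F)$. Set

$$F_j=F_{j-1}+a_je_j,\qquad a_j=\frac{\ell_j(\hat F-F_{j-1})}{\ell_j(e_j)},$$

and go to Step 2.

If the loop in Step 2 never ends, its points converge by Lemma 2.2(a), and we let $\xi_j$ be the limit. Then $\rho_j(\xi_j)=P_j(\xi_j)=0$. By (3.3) below, this happens only when finitely many evaluations already determine an exact solution.

After Step 1, each query of $\mathcal M$ costs one query of the same kind on $F$. The matrix $B$ and the parameter $\mu$ never change, so for equations one factorization serves all LM steps of the run.

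## 3. CONVERGENCE OF THE LM VERSION

We first bound the path of the points $\xi_j$ and then use that bound to construct the shadow system.

**Assumption 3.1.** (a) The method $\mathcal M$ is locally convergent on $C^q$.

(b) The map $F$ is of class $C^s$ near $x^*\in X^*$, where $s>q+n/2$ is the integer fixed above.

(c) The local error bound (1.3) holds at $x^*$.

The function $\hat\varphi$ satisfies (1.2). Let $\hat\rho$ and $\hat X^*$ be the residual and the solution set of the scaled problem, and put $\theta=\delta/\mu=\tau^{1/6}$.

**Lemma 3.2.** *Under Assumption 3.1, let $\|x_0-x^*\|$ and $\tau$ be sufficiently small. Then $\hat F$ can be changed outside $3\mathbb B$ so that $\hat F=F_0+f$ with $f\in H^m$ and*

$$\begin{gathered}\|f\|_H\le\delta,\qquad\rho_0(0)\le\delta,\qquad\mu\le c/8,\qquad\theta\le2^{-15},\\ c\operatorname{dist}(u,\hat X^*)\le\hat\rho(u)\quad\text{for }u\in\mathbb B.\end{gathered} \tag{3.1}$$

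*Proof.* Let $\chi$ be a smooth function equal to $1$ on $3\mathbb B$ and supported in $4\mathbb B$. Put $f=\chi\cdot(\hat F-F_0)$. On $4\mathbb B$, the derivatives of $\hat F-F_0$ of orders $0,\dots,s$ are $O(r)$. Hence $\|f\|_H=O(\tau^{1/2})$. Also $\rho_0(0)=\tau^{1/2}$, so the first line of (3.1) holds for small $\tau$.

Scaling preserves the constant in (1.3). Before the change we have $\operatorname{dist}(0,\hat X^*)\le\tau^{1/2}/c\le1$. A solution nearest to $u\in\mathbb B$ therefore lies in $3\mathbb B$, and it remains a solution after the change. $\square$

The change does not affect the run, since all queries lie in $\mathbb B$. We assume (3.1) in the next three lemmas.

**3.1. Length of the LM path.** By construction, $a_j=\langle f,e_j\rangle$ componentwise. Let $f_\infty$ and $K_\infty(u)$ be the projections of $f$ and $K(u)$ orthogonal to all $e_i$, and put $P_\infty(u)=\|K_\infty(u)\|_H$. Then

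$$\sum_i\|a_i\|^2+\|f_\infty\|_H^2\le\delta^2,\qquad P_j(u)^2=\sum_{i>j}e_i(u)^2+P_\infty(u)^2. \tag{3.2}$$

Define

$$S_j(u)=\sum_{i>j}\|a_i\|\,|e_i(u)|+\|f_\infty(u)\| .$$

The Cauchy–Schwarz inequality, with (2.2) and (3.2), gives

$$\|\hat F(u)-F_j(u)\|\le S_j(u)\le\delta P_j(u),\qquad|S_j(u)-S_j(v)|\le\delta\|u-v\|. \tag{3.3}$$

Write $\Delta_j=\|\xi_{j+1}-\xi_j\|$ and $L_j=\sum_{i\ge j}\Delta_i$.

**Lemma 3.3.** *The points $\xi_j$ lie in $\mathbb B$ and converge to a point $z$. With $p_j=P_j(z)$, we have*

$$\rho_j(\xi_j)\le8S_j(\xi_j)+2^{-j}\delta P_j(\xi_j), \tag{3.4}$$

$$L_j\le\frac8\mu\big(9S_j(z)+2^{-j}\delta p_j\big)\le\frac{p_j}2 . \tag{3.5}$$

*Proof.* By Lemma 2.2(a), a successful step $d$ lowers the model residual by at least $\mu\|d\|/2$. Summing over one loop gives $\|\xi_0\|\le2\theta$ and

$$\rho_{j+1}(\xi_{j+1})+\frac\mu2\Delta_j\le\rho_{j+1}(\xi_j)\le\rho_j(\xi_j)+\|a_{j+1}\|\,|e_{j+1}(\xi_j)| .$$

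By (3.3),

$$S_{j+1}(\xi_{j+1})\le S_j(\xi_j)-\|a_{j+1}\|\,|e_{j+1}(\xi_j)|+\delta\Delta_j .$$

Add these inequalities and use $\delta\le\mu/4$. The numbers $U_j=\rho_j(\xi_j)+S_j(\xi_j)$ then satisfy $U_{j+1}+\mu\Delta_j/4\le U_j$, so

$$L_j\le4U_j/\mu. \tag{3.6}$$

Since $U_0\le2\delta$, the sequence converges and $\|\xi_j\|\le10\theta\le1$.

Both $\hat F(u)-Bu$ and $F_j(u)-Bu$ are $\delta$-Lipschitz on $\mathbb R^n$, so Lemma 2.2(b) applies at $\xi_j$. If the loop ended with an unsuccessful step, it follows that $\rho_j(\xi_j)<8S_j(\xi_j)$. Otherwise $\rho_j(\xi_j)\le2^{-j}\delta P_j(\xi_j)$. This proves (3.4).

Insert (3.4) into (3.6), and move the argument of $S_j$ and $P_j$ from $\xi_j$ to $z$. As $\|\xi_j-z\|\le L_j$,

$$L_j\le\frac4\mu\big(9S_j(z)+2^{-j}\delta p_j\big)+40\,\theta L_j .$$

Since $40\theta\le1/2$, the first inequality in (3.5) follows. Its right-hand side is at most $80\theta p_j\le p_j/2$ by (3.3). $\square$

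A bound $L_j=O(p_j)$ would suffice for finitely many queries. For an infinite run we need square summability across scales. The sequence $p_j$ is nonincreasing and $0<p_0\le1$. For $\nu=0,1,\dots$, put

$$I_\nu=\{j\ge0:\ 2^{-\nu-1}<p_j\le2^{-\nu}\},\qquad w_\nu=2^\nu\sum_{j\in I_\nu}\Delta_j .$$

We shall use twice that convolution with $(1,\frac12,\frac14,\dots)$ has norm at most $2$ on square-summable sequences.

**Lemma 3.4.** *We have $\big(\sum_\nu w_\nu^2\big)^{1/2}\le304\,\theta$.*

*Proof.* Put $\alpha_\kappa^2=\sum_{i\in I_\kappa}\|a_{i+1}\|^2$. By (3.2),

$$\sum_\kappa\alpha_\kappa^2\le\delta^2,\qquad\sum_{i\in I_\kappa}e_{i+1}(z)^2\le4^{-\kappa},$$

and $e_{i+1}(z)=0$ when $p_i=0$.

Only nonempty blocks $I_\nu$ matter. Let $j(\nu)$ be the first index of such a block. The Cauchy–Schwarz inequality on each block gives

$$2^\nu S_{j(\nu)}(z)\le\sum_{\kappa\ge\nu}2^{\nu-\kappa}\alpha_\kappa+\delta\,2^\nu P_\infty(z).$$

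As a sequence in $\nu$, the first term has Euclidean norm at most $2\delta$. So does the second, because the numbers $2^\nu P_\infty(z)$ are at most $1$ and belong to a geometric progression of ratio $2$. Finally, $2^\nu2^{-j(\nu)}\delta p_{j(\nu)}\le2^{-j(\nu)}\delta$. This sequence also has norm at most $2\delta$, since the indices $j(\nu)$ are distinct.

Now $w_\nu\le2^\nu L_{j(\nu)}$, so (3.5) bounds the norm of $(w_\nu)$ by $(8/\mu)(36\delta+2\delta)=304\,\theta$. $\square$

**3.2. Boundedness of the shadow system.** We now show that all the answers given to $\mathcal M$ come from one map.

**Lemma 3.5.** *There is $g\in H^n$ with $\|g\|_H\le2^{15}\theta$ such that $G=G_0+g$ satisfies $G(z)=0$ and $\ell_j(G)=\ell_j(G_j)$ for all $j\ge1$.*

*Proof.* Put

$$R_j=\frac{\|G_j(\xi_j)\|}{P_j(\xi_j)},\qquad E_j=\sum_{i\le j}\|b_i\|^2+R_j^2 .$$

We prove by induction that $E_j\le2^{30}\theta^2$, which is at most $1$. We have $E_0=0$.

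Suppose that $E_0,\dots,E_j\le1$ and $p_j>0$. Write $\pi=P_j(\xi_j)$ and $\pi'=P_j(\xi_{j+1})$. By (3.5), both lie in $[p_j/2,2p_j]$. Define

$$T_j=\frac{\|G_j(\xi_{j+1})\|}{\pi'},\qquad\gamma_{j+1}=\frac{T_j}{\pi'},\qquad\gamma_0=0 .$$

Formula (2.3) gives

$$G_{j+1}(\xi_{j+1})=\frac{P_{j+1}(\xi_{j+1})^2}{\pi'^2}\,G_j(\xi_{j+1}), \tag{3.7}$$

and therefore

$$R_{j+1}=\gamma_{j+1}P_{j+1}(\xi_{j+1}),\qquad\|b_{j+1}\|^2+R_{j+1}^2=T_j^2. \tag{3.8}$$

The first identity at the preceding index, or $R_0=0$, shows that $R_j=\gamma_j\pi$.

Since $E_j\le1$, the map $G_j$ is $2$-Lipschitz and $R_j\le1$. Also $|\pi-\pi'|\le\Delta_j$. Hence

$$T_j\pi'\le R_j\pi+2\Delta_j\le R_j\pi'+3\Delta_j .$$

Dividing by $\pi'$ and by $\pi'^2$, we obtain

$$T_j\le R_j+\frac{6\Delta_j}{p_j},\qquad\gamma_{j+1}\le\frac{R_j}\pi+\frac{\Delta_j}{\pi\pi'}+\frac{3\Delta_j}{\pi'^2}\le\gamma_j+\frac{16\Delta_j}{p_j^2}. \tag{3.9}$$

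These inequalities also hold at all earlier indices. If $j\in I_\nu$, summing the second one yields

$$T_j\le2p_j\gamma_{j+1}\le32\,p_j\sum_{i\le j}\frac{\Delta_i}{p_i^2}\le128\sum_{\kappa\le\nu}2^{\kappa-\nu}w_\kappa .$$

By (3.8) and the first inequality in (3.9),

$$E_{j+1}-E_j=T_j^2-R_j^2\le12\,T_j\Delta_j/p_j .$$

Sum this over the indices up to $j$, and use $\sum_{i\in I_\nu}\Delta_i/p_i\le2w_\nu$. Lemma 3.4 gives

$$E_{j+1}\le3072\sum_\nu w_\nu\sum_{\kappa\le\nu}2^{\kappa-\nu}w_\kappa\le6144\,(304\,\theta)^2\le2^{30}\theta^2 .$$

It remains to consider a first index $j$ with $p_j=0$. Then $\xi_i=z$ for all $i\ge j$ by (3.5), and $G_j(z)=0$ by (3.7). All later $b_i$ vanish, so $G_i=G_j$ and $E_i=E_j$ for $i\ge j$. This finishes the induction.

Now define

$$g_j=\sum_{i\le j}b_ie_i-\frac{G_j(\xi_j)}{P_j(\xi_j)^2}\,K_j(\xi_j).$$

By orthogonality, $\|g_j\|_H^2=E_j$. The map $G_0+g_j$ is $2$-Lipschitz and vanishes at $\xi_j$, so its value at $z$ tends to zero. It also satisfies $\ell_i(G_0+g_j)=\ell_i(G_i)$ for $i\le j$. Any weak limit $g$ of a subsequence of $(g_j)$ therefore has the stated properties. $\square$

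**3.3. The transfer theorem.** The lemmas combine to give our main result.

**Theorem 3.6.** *Let Assumption 3.1 hold, and let $\varepsilon>0$. If $\|x_0-x^*\|$ and $\rho(x_0)>0$ are sufficiently small, there is a map $G\in C^q(\mathbb B,\mathbb R^n)$ with $\|G-\mathrm{id}\|_{C^q}\le\varepsilon$ and a zero $z\in\mathbb B$ such that:*

(a) *the queries $\ell_j$ and the iterates $u_k$ in Algorithm 2.3 are exactly those of $\mathcal M$ applied to $G$;*

(b) *the point $x_\infty=x_0+rz$ solves (1.1);*

(c) *the outputs $x_k$ converge to $x_\infty$, and*

$$x_k-x_\infty=r\,(u_k-z)\qquad\text{for all }k\ge1. \tag{3.10}$$

*Proof.* We may assume that $\varepsilon\le\varepsilon_0/2$. Take $x_0$ such that Lemma 3.2 applies and $2^{16}\theta\le\varepsilon$. The map $G$ of Lemma 3.5 satisfies

$$\|G-\mathrm{id}\|_{C^q}\le\|\xi_0\|+\|g\|_H\le\varepsilon .$$

Every answer given to $\mathcal M$ is correct for $G$. Since $\mathcal M$ is deterministic, (a) follows by induction. Definition 2.1 gives $u_k\to z$, which proves (c).

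For (b), take a unit vector $v\in\mathbb R^n$ and consider $G+\frac{\varepsilon_0}2\,vK_\infty(z)$. This map is covered by Definition 2.1, and it gives the same answers as $G$. It therefore produces the same iterates, so it too vanishes at $z$. Its value there is $\frac{\varepsilon_0}2P_\infty(z)^2v$, and hence $P_\infty(z)=0$.

Thus $p_j\to0$ and $P_j(\xi_j)\to0$. By (1.2), (3.3) and (3.4),

$$\hat\rho(\xi_j)\le10\,\delta P_j(\xi_j)\to0 .$$

Lower semicontinuity gives $\hat\rho(z)=0$. Since $\hat F$ was not changed on $\mathbb B$, the point $x_\infty$ solves (1.1). $\square$

By (3.10), any Q-order, R-order, superlinear rate or multistep rate that $\mathcal M$ has on all maps $C^q$-close to the identity passes to its LM version.

**Remark 3.7.** The proof of Lemma 3.2 only needs $\|B-J(x_0)\|=O(r)$. We may therefore compute $B$ by forward differences with step $r$. A derivative-free method then stays derivative-free, at the cost of $n+1$ extra function values in the whole run.

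## 4. ITERATIONS WITHOUT MEMORY

Algorithm 2.3 stores all past data and needs extra smoothness. Both can be avoided when the original method starts afresh at each iterate.

**4.1. Order of an iteration and the algorithm.** Let $\mathcal X$ consist of the scalar or vector-valued maps $h$ on $\mathbb R^n$ with $h(0)=0$, $h'(0)=0$ and

$$\|h\|_*=\max\{\|h\|_{C^q},\ \operatorname{Lip}(h^{(q)})\}<\infty .$$

Such a map is Lipschitz with constant $R\|h\|_*$ on the ball $R\mathbb B$.

**Definition 4.1.** A *Newton-type iteration* receives $G(0)$ and $G'(0)$, makes $N$ further queries by a deterministic adaptive rule, and returns a point $u$. It has *order $p>1$ on $C^{q,1}$* if, for every $\Lambda$, there are $C,\varepsilon>0$ such that

$$\|u\|\le C\|y\|,\qquad\|G(u)\|\le C\|y\|^p \tag{4.1}$$

whenever $G=\mathrm{id}-y+g$ with $\|y\|\le\varepsilon$, $g\in\mathcal X$ and $\|g\|_*\le\Lambda$.

This is the estimate that a Taylor expansion provides, with the current point moved to $0$ and the Jacobian normalized to $I$. In this section we redefine

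$$P_j(u)=\max\{h(u):\ h\in\mathcal X\text{ scalar},\ \|h\|_*\le1,\ \ell_1(h)=\dots=\ell_j(h)=0\}. \tag{4.2}$$

Then $P_j(u)\le\|u\|^2$, and $P_j$ is $R$-Lipschitz on $R\mathbb B$. The maximum in (4.2), and the minimum in Step 4 below, are attained by the Arzelà–Ascoli theorem.

**Algorithm 4.2** (One iteration of the LM version without memory).

Step 1. Move the current iterate $x$ to the origin. Set $B=J(0)$, $F_0(u)=F(0)+Bu$, $\mu=1$, $\xi=0$ and $j=0$.

Step 2. Put $\rho_j(u)=\varphi(u,F_j(u))$. While $\rho_j(\xi)>P_j(\xi)/\mu$, compute the LM step $d$ for $F_j$. If it is successful, replace $\xi$ by $\xi+d$; otherwise halve $\mu$. Let $\xi_j$ be the final point, or the limit if the loop is infinite.

Step 3. If $j=0$, set $G_0(u)=u-\xi_0$ and give $G_0(0)$ and $G_0'(0)=I$ to $\mathcal M$. Otherwise let $h_j$ attain $P_{j-1}(\xi_j)$ in (4.2), set

$$G_j=G_{j-1}-\frac{G_{j-1}(\xi_j)}{P_{j-1}(\xi_j)}\,h_j,$$

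and give $\ell_j(G_j)$ to $\mathcal M$.

Step 4. If $j=N$, return $x^+=x+\xi_N$. Otherwise increase $j$ by one, obtain $\ell_j$ from $\mathcal M$, and evaluate $\ell_j(F)$. Choose $f_j\in\mathcal X$ of least norm with $\ell_i(f_j)=\ell_i(F-F_0)$ for all $i\le j$. Set $F_j=F_0+f_j$ and go to Step 2.

**4.2. Order of convergence of Algorithm 4.2.** The algorithm makes exactly the evaluations of $\mathcal M$ and uses no constants of the problem.

**Theorem 4.3.** *Let $\mathcal M$ have order $p$ on $C^{q,1}$. Let $F$ be locally of class $C^{q,1}$ on $\mathbb R^n$, and let (1.3) hold at $x^*$. There is a constant $C$ such that, whenever $\|x-x^*\|$ and $\rho(x)$ are sufficiently small,*

$$\|x^+-x\|\le C\rho(x),\qquad\rho(x^+)\le C\rho(x)^p. \tag{4.3}$$

*Repeated application therefore converges locally to a solution of (1.1) with R-order at least $p$.*

*Proof.* With $\chi$ as in Lemma 3.2, the map $f=\chi\cdot(F-F_0)$ satisfies $\|f\|_*\le\Lambda$ for a constant $\Lambda\ge1$ independent of $x$ near $x^*$. Hence $\|f_j\|_*\le\Lambda$, where $f_0=0$. Apply (4.2) to the inner products of $f-f_j$ and $f_j-f_{j-1}$ with unit vectors. On $\mathbb B$ this gives

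$$\|F(u)-F_j(u)\|\le2\Lambda P_j(u),\qquad\|F_j(u)-F_{j-1}(u)\|\le2\Lambda P_{j-1}(u). \tag{4.4}$$

Put

$$\mu_*=\min\Big\{\frac c8,\frac1{16\Lambda}\Big\},\qquad C_1=\frac{12}{\mu_*^2},\qquad\Lambda_1=4C_1N+1,\qquad R=\frac{8\rho(x)}{\mu_*}.$$

We take $x$ such that $\Lambda_1R\le1/2$, $3\Lambda R\le\mu_*/2$, and (1.3) holds on $R\mathbb B$. In particular, $3R\le1$.

We first bound the LM points and the parameter. Consider the run for as long as $\mu\ge\mu_*/2$. By Lemma 2.2(a), if a loop starts with model residual $t$, all its points and trial points lie within $4t/\mu_*$ of its start. For $j=0$ this distance is $R/2$. For $j\ge1$, the stopping rule and (4.4) give $\rho_j(\xi_{j-1})\le3P_{j-1}(\xi_{j-1})/\mu_*$, so the distance is at most

$$C_1P_{j-1}(\xi_{j-1})\le C_1\|\xi_{j-1}\|^2. \tag{4.5}$$

Since $NC_1R^2\le R/2$, induction shows that all these points lie in $R\mathbb B$.

The origin is within $\rho(x)/c\le R$ of $X^*$, so the nearest solutions to these points lie in $3R\mathbb B$. On that ball, $f$ and $f_j$ are $(\mu_*/2)$-Lipschitz. If $\mu\le\mu_*$, the loop condition and (4.4) imply

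$$\rho_j(\xi)>16\Lambda P_j(\xi)\ge8\|F(\xi)-F_j(\xi)\|,$$

and the step is successful by Lemma 2.2(b). Thus $\mu$ is halved only when $\mu>\mu_*$. The bound $\mu\ge\mu_*/2$ holds throughout, and $\|\xi_N\|\le R$ is the first inequality in (4.3).

Next we bound the shadow system. By (4.5) and the Lipschitz property of $P_{j-1}$,

$$P_{j-1}(\xi_j)\ge(1-C_1R)P_{j-1}(\xi_{j-1})\ge\tfrac12P_{j-1}(\xi_{j-1}).$$

Hence $\|\xi_j-\xi_{j-1}\|\le2C_1P_{j-1}(\xi_j)$. We claim that

$$G_j(\xi_j)=0,\qquad\|G_j-G_0\|_*\le4C_1j. \tag{4.6}$$

This holds for $j=0$. If it holds for $j-1$, then $G_{j-1}$ is $2$-Lipschitz on $R\mathbb B$, so $\|G_{j-1}(\xi_j)\|\le4C_1P_{j-1}(\xi_j)$. Step 3 now gives (4.6) for $j$, including the case $P_{j-1}(\xi_j)=0$.

Each correction leaves the earlier answers unchanged. At stage $j$, therefore, $\mathcal M$ has received the data of $G_j$, a map covered by Definition 4.1 with $y=\xi_0$ and bound $\Lambda_1$. Its final point $u$ is the one it returns on $G_N$.

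Let $h$ attain $P_N(u)$, and let $v$ be a unit vector. The map $G_N+vh$ has the same data as $G_N$ and is also covered by Definition 4.1. Applying (4.1) to both maps gives

$$\|u\|=O(R),\qquad\|G_N(u)\|=O(R^p),\qquad P_N(u)=O(R^p).$$

For small $R$, we have $\|G_N'-I\|\le1/2$ on a ball containing $u$ and $\xi_N$. Thus $\|u-\xi_N\|\le2\|G_N(u)\|$, and so $P_N(\xi_N)=O(R^p)$. The stopping rule and (4.4) give

$$\rho(x^+)\le3P_N(\xi_N)/\mu_*=O(\rho(x)^p),$$

which is the second inequality in (4.3).

Finally, from a sufficiently good start, each iteration at least halves $\rho$. The steps then have total length at most $2C\rho(x_0)$, so the iterates stay where (4.3) holds. They converge to a point $x_\infty$ with $\|x_k-x_\infty\|\le2C\rho(x_k)$, and $\rho(x_\infty)=0$ by lower semicontinuity. $\square$

In the three examples of Section 1, $\rho(x)=O(\operatorname{dist}(x,X^*))$ near $x^*$ wherever $\rho$ is finite. There the proof also gives $\|x_{k+1}-x_\infty\|=O(\|x_k-x_\infty\|^p)$.

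**Remark 4.4.** The constants in Theorem 4.3 depend only on $\mathcal M$, $c$, $\Lambda$ and the size of the neighbourhood in (1.3). Conversely, the maps in Definition 4.1 satisfy (1.3) with $c=1/2$. An iteration that uses $F(x)$, $J(x)$ and $N$ queries, and obeys (4.3) with this uniformity, therefore has order $p$ in the sense of that definition. For given $n$, $q$ and numbers of evaluations of each kind, the uniform orders attainable by Newton-type iterations are thus *the same* for nonsingular systems and for the whole class (1.1) under the error bound.

## 5. APPLICATIONS TO CLASSICAL METHODS

Throughout this section, (1.3) holds at $x^*$, and $\|x_0-x^*\|$ and $\rho(x_0)$ are sufficiently small. No constraint qualification, strict complementarity or isolation of solutions is assumed.

**Corollary 5.1.** *Let $F$ be of class $C^s$ near $x^*$, with $s>3+n/2$. Then (1.1) can be solved in each of the following ways.*

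(a) *With $n+1$ initial function values, one function value per iteration and no derivatives, the iterates converge Q-superlinearly to a solution $x_\infty$, and $\|x_{k+2n}-x_\infty\|=O(\|x_k-x_\infty\|^2)$.*

(b) *With one function value and one Jacobian per iteration, the iterates converge to a solution with R-order at least $1+\sqrt2$.*

*Proof.* (a) Suppose that $G'$ is Lipschitz and nonsingular at a zero $z$, and that the initial point and matrix are close to $z$ and $G'(z)$. Then Broyden's method converges Q-superlinearly [3] and $2n$-step quadratically [11]. The closeness needed for convergence is controlled by the Lipschitz constant and $\|G'(z)^{-1}\|$. Started from $0$ and $I$, the method is therefore locally convergent on $C^2$. Apply Theorem 3.6 and Remark 3.7.

(b) The King–Werner method, started from $u_0=v_0=0$, is

$$A_k=G'\Big(\frac{u_k+v_k}2\Big),\qquad u_{k+1}=u_k-A_k^{-1}G(u_k),\qquad v_{k+1}=u_{k+1}-A_k^{-1}G(u_{k+1}).$$

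When $G$ is $C^1$-close to the identity, both substeps contract the error, so the method is locally convergent. Its R-order is at least $1+\sqrt2$ at a nonsingular zero when $G''$ is Lipschitz [16]. Apply Theorem 3.6 with $q=3$. $\square$

**Corollary 5.2.** *There are iterations without memory for (1.1) that satisfy (4.3) with:*

(a) *$p=N+2$, using one Jacobian and $N+1$ function values, if $F$ is locally $C^{1,1}$;*

(b) *$p=4$, using two Jacobians and one function value, if $F$ is locally $C^{3,1}$.*

*Proof.* By Theorem 4.3, it suffices to verify (4.1) for $G=\mathrm{id}-y+g$.

(a) Put $u^0=y$ and $u^{i+1}=u^i-G(u^i)$. Then $G(u^0)=O(\|y\|^2)$ and

$$G(u^{i+1})=g(u^{i+1})-g(u^i)=O(\|y\|\,\|G(u^i)\|).$$

Hence $G(u^N)=O(\|y\|^{N+2})$.

(b) Write $g(u)=Q(u,u)+T(u,u,u)+O(\|u\|^4)$, with $Q$ and $T$ symmetric. Put

$$A=G'(2y/3)-I=\tfrac43Q(y,\cdot)+\tfrac43T(y,y,\cdot)+O(\|y\|^3).$$

Jarratt's point is

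$$u=\tfrac12(2I+3A)^{-1}(4I+3A)y=y-Q(y,y)-T(y,y,y)+2Q(y,Q(y,y))+O(\|y\|^4).$$

Substitution gives $G(u)=O(\|y\|^4)$. In both parts the constants are uniform for bounded $\|g\|_*$. $\square$

For equations, Corollary 5.2(a) gives the orders and evaluation counts of [7] when $N=1$, and those of [8] in general.

The results above count evaluations in exact arithmetic. The subproblem (2.1) is convex when $\varphi$ is convex, but it may be hard otherwise. We give no bound on the arithmetic cost of the extremal problems in Algorithm 4.2, and we have not studied the numerical stability of either algorithm.

## REFERENCES

1. R. Behling and A. Iusem, *The effect of calmness on the solution set of systems of nonlinear equations*, Math. Program., **137** (2013), 155–165.
2. R. Brent, S. Winograd and P. Wolfe, *Optimal iterative processes for root-finding*, Numer. Math., **20** (1973), 327–341.
3. C. G. Broyden, J. E. Dennis and J. J. Moré, *On the local and superlinear convergence of quasi-Newton methods*, J. Inst. Math. Appl., **12** (1973), 223–245.
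4. R. A. Castro Marín, *Proof of the Cordero–Torregrosa conjecture for methods with arbitrary rules and its refinement under paired function and Jacobian evaluations*, arXiv:2611.08801, 2026.
5. M. J. Colbrook, *Adversarial Wronskians: A proof of the Kung–Traub conjecture*, arXiv:2610.40660, 2026.
6. F. Facchinei, A. Fischer and M. Herrich, *An LP-Newton method: nonsmooth equations, KKT systems, and nonisolated solutions*, Math. Program., **146** (2014), 1–36.
7. J. Y. Fan, *The modified Levenberg–Marquardt method for nonlinear equations with cubic convergence*, Math. Comp., **81** (2012), 447–466.
8. J. Y. Fan, *A Shamanskii-like Levenberg–Marquardt method for nonlinear equations*, Comput. Optim. Appl., **56** (2013), 63–80.
9. J. Y. Fan and Y. X. Yuan, *On the quadratic convergence of the Levenberg–Marquardt method without nonsingularity assumption*, Computing, **74** (2005), 23–39.
10. A. Fischer, *Local behavior of an iterative framework for generalized equations with nonisolated solutions*, Math. Program., **94** (2002), 91–124.
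11. D. M. Gay, *Some convergence properties of Broyden's method*, SIAM J. Numer. Anal., **16** (1979), 623–630.
12. M. Golomb and H. F. Weinberger, *Optimal approximation and error bounds*, in: R. E. Langer, ed., On Numerical Approximation, University of Wisconsin Press, Madison, 1959, pp. 117–190.
13. P. Jarratt, *Some fourth order multipoint iterative methods for solving equations*, Math. Comp., **20** (1966), 434–437.
14. C. Kanzow, N. Yamashita and M. Fukushima, *Levenberg–Marquardt methods with strong local convergence properties for solving nonlinear equations with convex constraints*, J. Comput. Appl. Math., **172** (2004), 375–397.
15. H. Wendland, *Scattered Data Approximation*, Cambridge University Press, Cambridge, 2005.
16. W. Werner, *Über ein Verfahren der Ordnung $1+\sqrt2$ zur Nullstellenbestimmung*, Numer. Math., **32** (1979), 333–342.
17. H. Woźniakowski, *Generalized information and maximal order of iteration for operator equations*, SIAM J. Numer. Anal., **12** (1975), 121–135.
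18. N. Yamashita and M. Fukushima, *On the rate of convergence of the Levenberg–Marquardt method*, Computing, Supplement **15** (2001), 239–249.
19. X. Yang, *A higher-order Levenberg–Marquardt method for nonlinear equations*, Appl. Math. Comput., **219** (2013), 10682–10694.
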